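# Derivatives Characterize the Variation Spaces of Shallow Neural Networks in the Plane, but Not in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a function on a bounded domain belongs to the variation space of shallow ReLU$^k$ networks as soon as its partial derivatives belong to that of ReLU$^{k-1}$ networks. On an interval this is known. We prove that it holds on every bounded convex planar domain, and that for every $k\ge1$ it fails on every bounded $C^2$ domain of dimension at least three. In particular, there is a harmonic function on the ball in $\mathbb R^3$ which is not a Barron function, although its partial derivatives have finite variation with respect to half-spaces. The planar result rests on Hardy space theory and the counterexample on a Besicovitch set. For the spectral Barron spaces, the corresponding statement holds on bounded convex domains of every dimension.

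## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain. Write $\sigma_k(t)=\max(0,t)^k$, with $\sigma_0$ the Heaviside function, fix $c>\sup_\Omega|x|$, and consider the dictionary
$$\mathbb P_k=\{\sigma_k(\omega\cdot x+b):\ \omega\in S^{d-1},\ |b|\le c\}\subset L^2(\Omega).$$
The variation norm $\|\cdot\|_{\mathbb P_k}$ is the gauge of the closed convex hull of $\pm\mathbb P_k$, and the variation space $\mathcal K(\mathbb P_k)$ is the set where it is finite. Siegel and Xu [15] showed that this is a Banach space and that
$$\|f\|_{\mathbb P_k}=\inf\Big\{\|\mu\|:\ f(x)=\int_{S^{d-1}\times[-c,c]}\sigma_k(\omega\cdot x+b)\,d\mu(\omega,b)\ \text{ on }\Omega\Big\}.\tag{1}$$
They identified $\mathcal K(\mathbb P_1)$ with the Barron space, and $\mathcal K(\mathbb P_k)$ with the restriction to $\Omega$ of the Radon BV space of [12, 13].

On an interval, they also proved that $f\in\mathcal K(\mathbb P_k)$ if and only if $f^{(k)}\in BV=\mathcal K(\mathbb P_0)$ (see [5] for $k=1$). These spaces are therefore obtained from one another by integration, as Sobolev spaces are. This formulation makes sense in every dimension. Differentiating (1) shows that $\partial_j$ maps $\mathcal K(\mathbb P_k)$ to $\mathcal K(\mathbb P_{k-1})$, and we ask whether, for $f\in L^2(\Omega)$ and $k\ge1$,
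$$\partial_1f,\dots,\partial_df\in\mathcal K(\mathbb P_{k-1})\quad\Longrightarrow\quad f\in\mathcal K(\mathbb P_k).\tag{2}$$
The difficulty is that the measure in (1) is far from unique when $d\ge2$. Networks representing the derivatives of $f$ form a vector field on all of $\mathbb R^d$, but this field need not be a gradient outside $\Omega$.

Our first result is that (2) holds on every bounded convex domain in the plane. Consequently,
$$\|f\|_{\mathbb P_k}\eqsim\|f\|_{L^2(\Omega)}+\sum_{|\alpha|=k}\|\partial^\alpha f\|_{\mathbb P_0}\tag{3}$$
on such domains. The main step is to show that a holomorphic function lies in $\mathcal K(\mathbb P_k)$ exactly when its derivative of order $k+1$ lies in the Hardy–Smirnov class $E^1(\Omega)$.

Our second and main result is that (2) and (3) fail for every $k\ge1$ on every bounded $C^2$ domain when $d\ge3$. Thus, **on a smooth bounded convex domain, (2) holds if and only if $d\le2$.** In contrast, we show that the spectral Barron spaces, which originate in [1], satisfy the analogue of (2) on convex domains in all dimensions.

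To our knowledge, (2) has not been considered for $d\ge2$. The closest work is of three kinds.

- Variation spaces have been compared with classical smoothness spaces. Gradients of Barron functions have bounded variation [14], and sharp Besov embeddings are given in [11]. These inclusions do not decide (2).
- Harmonic functions with Barron boundary data need not be Barron functions [6, 16, 17]. The example in [16] is detected by a logarithmic singularity along a line segment. Restriction to segments cannot disprove (2), since (2) is true in one dimension.
- Hu, Wang and Xu [9] prove exactness of finite-dimensional de Rham complexes built from fixed ReLU$^k$ neurons, under a linear independence assumption. Our result shows that the corresponding complex of variation spaces is not exact at $1$-forms on a ball of dimension at least three.

The combination of a Besicovitch set with random signs is taken from Fefferman's solution of the ball multiplier problem [7]. Two further ingredients are needed here. One is a representation which lets the derivatives benefit from the overlap of the Besicovitch set. The other is a lower bound, valid for all representing measures, which shows that the function itself cannot benefit.

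Section 2 reduces (2) to harmonic functions. Section 3 treats the plane, Section 4 contains the counterexample, and Section 5 deals with the spectral dictionary. We close with some open problems.

## 2 Basic Properties of Derivatives in $\mathcal K(\mathbb P_k)$

We allow complex functions and complex measures in (1). Up to constants, this amounts to treating real and imaginary parts separately. Let $\mathcal P_k\subset\mathcal K(\mathbb P_k)$ be the polynomials of degree at most $k$, and put
$$|f|_k=\inf_{p\in\mathcal P_k}\|f+p\|_{\mathbb P_k}.$$
Implied constants may depend on $k$, $\Omega$ and $c$.

**Lemma 1.** *Let $k\ge0$.*

*(a) Both $\|\cdot\|_{\mathbb P_k}$ and $|\cdot|_k$ satisfy Minkowski's inequality for Bochner integrals in $L^2(\Omega)$.*

*(b) For a non-constant affine function $\ell$, we have $|\sigma_k(\ell)|_k\le|\nabla\ell|^k$ and $\|\sigma_k(\ell)\|_{\mathbb P_k}\lesssim\sup_\Omega|\ell|^k$.*

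*(c) If $|\omega|=1$ and $g\in W^{k+1,1}(-c,c)$, then $|g(\omega\cdot x)|_k\le\|g^{(k+1)}\|_{L^1(-c,c)}$.*

*Proof.* Since $\mathbb P_k$ is compact in $L^2(\Omega)$, so is the unit ball of $\mathcal K(\mathbb P_k)$, and its sum with $\mathcal P_k$ is closed. Both functionals are therefore convex and lower semicontinuous on $L^2(\Omega)$, which gives (a).

If $\ell$ changes sign on $\Omega$, then $\sigma_k(\ell)\in|\nabla\ell|^k\mathbb P_k$ and $|\nabla\ell|\lesssim\sup_\Omega|\ell|$. Otherwise $\sigma_k(\ell)$ is $0$ or $\ell^k$, and all norms on $\mathcal P_k$ are equivalent. This gives (b). Part (c) follows from Taylor's formula with integral remainder. ∎

For $k\ge1$, let $\mathcal W_k$ be the Banach space defined by the norm
$$\|f\|_{\mathcal W_k}=\|f\|_{L^2(\Omega)}+\sum_{j=1}^d\|\partial_jf\|_{\mathbb P_{k-1}},$$
with derivatives taken in the sense of distributions. The inclusion $\mathcal K(\mathbb P_k)\subset\mathcal W_k$ is continuous. By the open mapping theorem, (2) is equivalent to the Poincaré inequality
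$$\|f\|_{\mathbb P_k}\lesssim\|f\|_{\mathcal W_k}.\tag{4}$$

**Lemma 2.** *Every $f\in\mathcal W_k$ is the sum of a function $F\in\mathcal K(\mathbb P_k)$ and a harmonic function $h\in\mathcal W_k$. In particular, $f$ belongs to the space $\mathcal K(\mathbb P_k)$ of every domain whose closure lies in $\Omega$.*

*Proof.* Let $\mu_j$ represent $\partial_jf$ over $\mathbb P_{k-1}$, and set
$$F(x)=\frac1k\sum_{j=1}^d\int\omega_j\,\sigma_k(\omega\cdot x+b)\,d\mu_j(\omega,b).$$
Since $\Delta[\omega_j\sigma_k(\omega\cdot x+b)]=k\,\partial_j[\sigma_{k-1}(\omega\cdot x+b)]$, we have $\Delta F=\Delta f$ in $\Omega$. So $h=f-F$ is harmonic.

On a relatively compact subdomain, $h$ agrees with a function in $C_c^\infty(\mathbb R^d)$. Such a function has finite variation norm by Fourier inversion and Lemma 1. ∎

## 3 Characterization of $\mathcal K(\mathbb P_k)$ in Two Dimensions

Throughout this section $\Omega\subset\mathbb R^2=\mathbb C$ is bounded and convex. We assume, as we may, that $0\in\Omega$, and write $\Gamma=\partial\Omega$.

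**Theorem 1.** *For every $k\ge1$ we have $\mathcal W_k=\mathcal K(\mathbb P_k)$, and (3) holds.*

We deduce this from a description of the holomorphic functions in the variation space.

**Theorem 2.** *Let $k\ge0$. A holomorphic function $\Phi$ on $\Omega$ belongs to $\mathcal K(\mathbb P_k)$ if and only if*
$$\sup_{0<\rho<1}\int_{\rho\Gamma}|\Phi^{(k+1)}(\zeta)|\,|d\zeta|<\infty.\tag{5}$$

We need a standard atomic decomposition. Call $a\in L^p(\Gamma)$ a *$p$-atom* if it is supported on an arc $I$, has mean zero with respect to arc length, and satisfies $\|a\|_{L^p}\le|I|^{1/p-1}$.

**Lemma 3.** *There is $p\in(1,2)$ such that, for every $\Psi$ holomorphic near $\overline\Omega$, there are $p$-atoms $a_j$ with*
$$\Psi(\zeta)\,d\zeta=\sum_jc_ja_j(\zeta)\,|d\zeta|\ \text{ on }\Gamma,\qquad\sum_j|c_j|\lesssim\int_\Gamma|\Psi|\,|d\zeta|.$$

*Proof.* Let $\varphi$ map the unit disc conformally onto $\Omega$. The pullback of $\Psi\,d\zeta$ to the circle has density $iz\Psi(\varphi(z))\varphi'(z)$. Since $\Gamma$ is rectifiable, this function lies in the Hardy space $H^1$. It has mean zero and $L^1$ norm $\int_\Gamma|\Psi|\,|d\zeta|$.

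By the atomic decomposition of $H^1$ [2], it equals $\sum c_j\tilde a_j$ with the stated bound on the coefficients. Here $\tilde a_j$ has mean zero, is supported on an arc $\tilde I_j$, and is bounded by $|\tilde I_j|^{-1}$.

Let $w\,|d\zeta|$ be the image under $\varphi$ of arc length on the circle. The image of $\tilde a_j$ is supported on $I=\varphi(\tilde I_j)$, has mean zero, and has density bounded by $w/\int_Iw$. A closed convex curve is chord-arc, so Lavrentiev's theorem [8, Chapter VII] gives $w\in A_\infty$. Thus, for some $p\in(1,2)$ and all arcs $I$,
$$\|w\|_{L^p(I)}\lesssim|I|^{1/p-1}\int_Iw.$$
The images are therefore bounded multiples of $p$-atoms. ∎

*Proof of Theorem 2.* Suppose that $\Phi\in\mathcal K(\mathbb P_k)$. Then $\Phi^{(k)}=\partial_1^k\Phi$ has a representing measure $\mu$ over $\mathbb P_0$. Convolution with a radial mollifier of small support does not change $\Phi^{(k)}$ near $\rho\Gamma$, and it replaces $\sigma_0$ by a smooth monotone function with values in $[0,1]$. The resulting ridge functions have variation at most $2$ along a closed convex curve. Hence the integrals in (5) are at most $2\|\mu\|$.

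For the converse, it suffices to prove
$$|\Phi|_k\lesssim\int_\Gamma|\Psi|\,|d\zeta|,\qquad\Psi=\Phi^{(k+1)},\tag{6}$$
when $\Phi$ is holomorphic near $\overline\Omega$. Indeed, (5) and (6) give polynomials $p_\rho\in\mathcal P_k$ such that $\Phi(\rho\,\cdot)+p_\rho$ is bounded in $\mathcal K(\mathbb P_k)$. Along a sequence $\rho\to1$, these functions converge in $L^2(\Omega)$ to an element of $\mathcal K(\mathbb P_k)$. Since $\Phi(\rho\,\cdot)\to\Phi$ locally uniformly, the limit differs from $\Phi$ by an element of $\mathcal P_k$.

Write $\equiv$ for equality modulo $\mathcal P_k$. By Cauchy's formula for $\Psi$,
$$\Phi(z)\equiv\frac{-1}{2\pi i\,k!}\int_\Gamma(z-\zeta)^k\big[\log|z-\zeta|+i\operatorname{Arg}(1-z/\zeta)\big]\Psi(\zeta)\,d\zeta.$$
The principal argument is well defined because $0\in\Omega$ and $\Omega$ is convex. We estimate the two terms separately.

*The argument term.* This kernel is uniformly bounded in $|\cdot|_k$ (compare the half-plane computation in [16]). Fix $\zeta\in\Gamma$. By convexity there is $\alpha$ such that each $z\in\Omega$ can be written $z=\zeta+re^{i(\alpha+\phi)}$ with $0<\phi<\pi$. The difference $\operatorname{Arg}(1-z/\zeta)-\phi$ is constant on $\Omega$. Also, $r\sin(\phi-t)$ is an affine function of $z$ with unit gradient, and
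$$\int_0^\pi(2ie^{it})^k\sigma_k\big(r\sin(\phi-t)\big)\,dt=r^k\int_0^\phi\big(e^{i\phi}-e^{-i\phi}e^{2it}\big)^k\,dt\equiv r^ke^{ik\phi}\phi.$$
The omitted terms are multiples of the polynomials $r^ke^{i(k-2j)\phi}$, $0\le j\le k$. Thus $|(z-\zeta)^k\operatorname{Arg}(1-z/\zeta)|_k\le2^k\pi$, and this term obeys (6).

*The logarithmic term.* By Lemma 3 it is enough to show that $|A|_k\lesssim1$ for
$$A(z)=\int_\Gamma(z-\zeta)^k\log|z-\zeta|\,a(\zeta)\,|d\zeta|,$$
where $a$ is a $p$-atom on an arc $I$. Let $\omega_t=(\cos t,\sin t)$ and $G(u)=u^k\log|u|$. Polar coordinates give
$$\int_0^{2\pi}e^{ikt}G(\omega_t\cdot z)\,dt=2^{1-k}\pi\,z^k\log|z|+C_kz^k.$$
Hence
$$A(z)\equiv\frac{2^{k-1}}{\pi}\int_0^{2\pi}e^{ikt}\,(G*a_t)(\omega_t\cdot z)\,dt,$$
where $a_t$ is the image of $a\,|d\zeta|$ under $\zeta\mapsto\omega_t\cdot\zeta$.

Let $T$ be the unit tangent of $\Gamma$. For almost every $t$ we have $T\cdot\omega_t\ne0$ almost everywhere, and $\Gamma$ consists of two arcs on which the projection is monotone. A change of variables shows that $a_t$ has a density and that
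$$\int_0^{2\pi}\|a_t\|_{L^p}^p\,dt\lesssim\int_\Gamma|a|^p\int_0^{2\pi}|T\cdot\omega_t|^{1-p}\,dt\,|d\zeta|\lesssim|I|^{1-p},\tag{7}$$
where we used $p<2$.

The derivative $(G*a_t)^{(k+1)}$ is a constant multiple of the Hilbert transform of $a_t$. Since $a_t$ has mean zero and is supported in an interval of length $|I|$, this transform has $L^1$ norm $\lesssim|I|^{1-1/p}\|a_t\|_{L^p}$. To see this, use its $L^p$ bound on the doubled interval and the cancellation outside. Lemma 1, Hölder's inequality and (7) now give $|A|_k\lesssim1$. ∎

*Proof of Theorem 1.* By Lemma 2 it suffices to consider a real harmonic $h\in\mathcal W_k$. Write $h=\operatorname{Re}\Phi$ with $\Phi$ holomorphic. Then $\Phi'=\partial_1h-i\partial_2h\in\mathcal K(\mathbb P_{k-1})$. Theorem 2 applied to $\Phi'$ gives (5), and applied to $\Phi$ it then gives $\Phi\in\mathcal K(\mathbb P_k)$. This proves (2).

If all derivatives of $f$ of order $k$ lie in $\mathcal K(\mathbb P_0)$, then they are bounded, and by convexity so are the lower derivatives. Repeated use of (2) gives $f\in\mathcal K(\mathbb P_k)$. The open mapping theorem yields (3). ∎

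## 4 Failure of the Characterization in Higher Dimensions

**Theorem 3.** *Let $d\ge3$ and $k\ge1$, and let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^2$ boundary. There is a real harmonic function $h$ on $\Omega$ such that*
$$\partial_1h,\dots,\partial_dh\in\mathcal K(\mathbb P_{k-1})\qquad\text{and}\qquad h\notin\mathcal K(\mathbb P_k).$$

By the second part of Lemma 2, the field $\nabla h$ then has no curl-free extension with components in $\mathcal K(\mathbb P_{k-1})$ to any ball containing $\overline\Omega$. By the first part, Theorem 3 will follow once we disprove (4).

The plan is to magnify the boundary to a parabolic cylinder and place a boundary layer along each of many tangent planes. Most of the weight representing the gradient of a layer can be moved to neurons whose slopes lie in $k$ short intervals. We arrange for these weights to overlap heavily, so that random signs make them cancel. A duality argument shows that $k$ intervals do not allow the same saving for the function itself.

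For $x\in\mathbb R^3$ and $v\in[0,1]$, set
$$y_v(x)=x_2-vx_1+\tfrac12v^2=\big(x_2-\tfrac12x_1^2\big)+\tfrac12(x_1-v)^2,$$
$$P=\{x:\ x_2>\tfrac12x_1^2\},\qquad Q=\{x:\ y_v(x)\ge0\text{ for all }v\in[0,1]\}\supset P.$$
We parametrize neurons by $\theta=(a,s,b)\in\mathbb R^3$ through
$$\ell_\theta(x)=ax_1+sx_2+x_3+b=x_3+a_v(x_1-v)+s\,y_v(x)+b_v,\tag{8}$$
where $a_v=a+sv$ and $b_v=b+av+\frac12sv^2$. The map $\theta\mapsto(a_v,s,b_v)$ preserves volume. For $g\in C_c^\infty(\mathbb R^3)$, let
$$Rg(\theta)=\int_{\mathbb R^2}g(x_1,x_2,-ax_1-sx_2-b)\,dx_1dx_2.$$
Then $Rg\in C_0(\mathbb R^3)$. Indeed, it is $O(1/|(a,s)|)$, and it vanishes for large $|b|$ when $(a,s)$ is bounded.

Our first lemma transfers (4) to this model.

**Lemma 4.** *Suppose that (4) holds on a domain $\Omega$ as in Theorem 3. Let $f\in C^\infty(\mathbb R^3)$ be bounded on $Q$, and suppose that*
$$\partial_jf(x)=\int\sigma_{k-1}(\ell_\theta(x))\,g_j(\theta)\,d\theta,\qquad x\in Q,\quad j=1,2,3,\tag{9}$$
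*with $(1+|\theta|)^{k-1}g_j\in L^1(\mathbb R^3)$. Put*
$$A=\sum_{j=1}^3\int(1+|a|+|s|)^{k-1}|g_j(\theta)|\,d\theta.$$
*Then there is a complex measure $\nu$ on $\mathbb R^3$ with $\int(1+|s|)^k\,d|\nu|\lesssim A$ and*
$$\int g\,\partial_3^{k+1}f\,dx=\int Rg\,d\nu\qquad\text{for all }g\in C_c^\infty(P).\tag{10}$$

*Proof.* Take a boundary point farthest from some fixed interior point. We can choose Euclidean coordinates $X$ centered there such that $X_2\gtrsim|X|^2$ on $\Omega$, and such that near $0$ the domain is the region above a graph
$$X_2=\tfrac12\sum_{j\ne2}\kappa_jX_j^2+o\Big(\sum_{j\ne2}X_j^2\Big),\qquad\kappa_j>0.$$
For small $t>0$, let $T_tX=(\sqrt{\kappa_1/t}\,X_1,\ X_2/t,\ X_3/t)$.

Suppose that $X\in\Omega$, $x=T_tX$, and $y_v(x)<0$ for some $v\in[0,1]$. Then $x_1^2\lesssim x_2<|x_1|$, so $x_2\lesssim1$ and $|X|^2\lesssim t$. The graph expansion gives $y_v(x)\ge x_2-\frac12x_1^2\ge-o(1)$, uniformly as $t\to0$. So there are numbers $\rho_t\to0$ such that $S_t=T_t+(0,\rho_t,0)$ maps $\Omega$ into $Q$. The expansion also shows that, for any compact $K\subset P$ and small $t$,
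$$X(x):=\big(\sqrt{t/\kappa_1}\,x_1,\ t(x_2-\rho_t),\ tx_3,\ 0,\dots,0\big)\in\Omega\qquad\text{for }x\in K.$$
Note that $S_tX(x)=x$.

We have $\sup_\Omega|\ell_\theta\circ S_t|\lesssim t^{-1}(1+|a|+|s|+t|b|)$. The chain rule, (9), Lemma 1 and dominated convergence therefore give
$$\limsup_{t\to0}\,t^k\|f\circ S_t\|_{\mathcal W_k}\lesssim A.$$
By (4), $f\circ S_t$ has a representing measure $\mu_t$ over $\mathbb P_k$ with $\limsup t^k\|\mu_t\|\lesssim A$. Since $k\ge1$, the representation holds at every point of $\Omega$, and we evaluate it at $X(x)$.

Write $\omega$ in the coordinates $X$. Neurons with $\omega_3=0$ do not depend on $x_3$. Every other neuron takes the form $\sigma_k(t\omega_3\ell_\theta(x))$ with $s=\omega_2/\omega_3$. Its derivative of order $k+1$ in $x_3$, tested against $g$, equals $\pm k!\,t^k|\omega_3|^kRg(\theta)$.

Since $|\omega_3|(1+|s|)\le2$, pushing forward gives measures $\nu_t$ with $\int(1+|s|)^k\,d|\nu_t|\lesssim t^k\|\mu_t\|$. For each fixed $g$, they satisfy (10) when $t$ is small. As $Rg\in C_0(\mathbb R^3)$, any weak-$*$ limit point as $t\to0$ has the required properties. ∎

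Next we construct strips which overlap heavily above $k$ short intervals and are disjoint away from them. The construction is a variant of Keich's [10], and part (d) uses Córdoba's counting argument [3]. Write $D(s)=\operatorname{dist}(s,\{1,\dots,k\})$.

**Lemma 5.** *Let $0<\epsilon<1/10$ and let $n\ge2$ be an integer. There are $\delta>0$, a set $V\subset[0,1]$ of $N$ points, and numbers $u_v\in[0,k+1]$ for $v\in V$, with the following properties. Put*
$$I_v=[u_v-\delta,u_v+\delta],\quad m(a,s)=\#\{v:|a+sv-u_v|<2\delta\},\quad E_s=\{a:m(a,s)>0\}.$$
*Then, with constants depending only on $k$:*

*(a) $N\delta\gtrsim\epsilon^k$.*

*(b) $m(a,s)\le1$ whenever $D(s)\ge2\epsilon$.*

*(c) $\int_q^{q+\epsilon}|E_s|\,ds\lesssim\epsilon/n$ for $q=1,\dots,k$.*

*(d) $\iint_{\{a+sv\in I_v\}}\log m(a,s)\,da\,ds\lesssim\epsilon\delta\log n$ for each $v\in V$.*

*Proof.* Let $J=kn$. For $j=(q-1)n+l$ with $1\le q\le k$ and $1\le l\le n$, put $\tau_j=q+\epsilon l/n$. Define
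$$r_1=\frac12,\qquad r_{j+1}=\frac{r_j}2\Big(1+\frac{\tau_{j+1}-\tau_j}\epsilon\Big)^{-1},\qquad\delta=\frac{\epsilon r_J}4.$$
For $e\in\{0,1\}^J$, set $v=\sum_je_jr_j$ and $u_v=\sum_je_jr_j\tau_j$.

If real numbers $c_j$ satisfy $|c_{j+1}|\le|c_j|/2$, then $\sum_{j'>j}|c_{j'}|\le|c_j|-|c_J|$. So the sums $\sum e_jc_j$ are $|c_J|$-separated. In particular, $V$ is $r_J$-separated and $N=2^J$. Part (a) follows from
$$2^Jr_J\ge(1+1/n)^{-kn}(2/\epsilon)^{-(k-1)}.$$

If $D(s)\ge2\epsilon$, then $|\tau_j-s|\ge\epsilon$ for all $j$. By the choice of $r_j$, the numbers $c_j=r_j(\tau_j-s)$ then satisfy $|c_{j+1}|\le|c_j|/2$. The centers $u_v-sv=\sum e_jc_j$ are therefore $4\delta$-separated, which is (b).

Let $s\in[\tau_j-\epsilon/n,\tau_j]$ with $j=(q-1)n+l$. Grouping the centers by their first $j$ digits, we get
$$|E_s|\le2^j\Big(4\delta+\sum_{j'>j}2^{-j'}|\tau_{j'}-s|\Big)\lesssim\frac1n+2^{l-n}.$$
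Here we used $\delta\le2^{-J}$, the bound $|\tau_{j'}-s|\le(j'-j+1)/n$ for $j'\le qn$, and the bound $|\tau_{j'}-s|\le k$ for the remaining $j'$. Multiplying by $\epsilon/n$ and summing over $l$ gives (c).

By (b), only the set $Z=\{a+sv\in I_v,\ D(s)<2\epsilon\}$ contributes to (d), and $|Z|=8k\epsilon\delta$. Computing the area in which two strips intersect gives
$$\iint_Zm\le|Z|+\sum_{v'\ne v}\frac{8\delta^2}{|v-v'|}\lesssim|Z|+\frac{\delta^2\log N}{r_J}\lesssim n|Z|.$$
Jensen's inequality now gives (d). ∎

The next lemma represents a holomorphic function by ridge functions. Outside the $k$ intervals, only the real part of its boundary values is used.

**Lemma 6.** *For small $\epsilon>0$ there are complex functions $\beta,\varrho$ on $\mathbb R$ with*
$$\operatorname{supp}\beta\subset\bigcup_{q=1}^k[q,q+\epsilon],\qquad|\beta|\lesssim\frac1\epsilon,\qquad\int(1+|s|)^{k-1}|\varrho(s)|\,ds\lesssim\log\frac1\epsilon,$$
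*such that the following holds. If $F(z)=\int_0^\infty\phi(\lambda)e^{i\lambda z}\,d\lambda$ with $\phi\in L^1$, then for $t\in\mathbb R$ and $y\ge0$,*
$$F(t+iy)=\int_{\mathbb R}\big[\beta(s)F(t+sy)+2\varrho(s)\operatorname{Re}F(t+sy)\big]\,ds.\tag{11}$$

*Proof.* Fix $\beta_0\in C_c^\infty(0,1)$ with integral one, and let $\beta(s)=\epsilon^{-1}\sum_qc_q\beta_0((s-q)/\epsilon)$. Choose the $c_q$ so that
$$\int s^l\beta(s)\,ds=i^l,\qquad0\le l<k.$$
As $\epsilon\to0$, the matrix of this system tends to an invertible Vandermonde matrix, so $|c_q|\lesssim1$.

Let $B(\tau)=\int\beta(s)e^{is\tau}ds$ and define
$$\varrho(s)=\frac1{2\pi}\int_0^\infty\big(e^{-\tau}-B(\tau)\big)e^{-is\tau}\,d\tau=\frac1{2\pi i}\Big[\frac1{s-i}-\operatorname{p.v.}\!\int\frac{\beta(u)}{s-u}\,du\Big]-\frac{\beta(s)}2.$$
The second expression gives $|\varrho(s)|\lesssim(\epsilon+D(s))^{-1}$. For $|s|\ge2k+2$, expanding in powers of $1/s$ and using the moment conditions gives $|\varrho(s)|\lesssim|s|^{-k-1}$. These two bounds prove the weighted estimate.

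By Fourier inversion, $\int\varrho(s)e^{is\tau}ds$ equals $e^{-\tau}-B(\tau)$ for $\tau\ge0$ and vanishes for $\tau\le0$. Hence $\int(\beta+\varrho)(s)F(t+sy)\,ds=F(t+iy)$ and $\int\varrho(s)\overline{F(t+sy)}\,ds=0$. Their sum is (11). ∎

We now define the functions which violate (4). Let $L$ be a large integer, set
$$M=2^L,\qquad\epsilon=L^{-3},\qquad n=M^2\epsilon^{-k},$$
and apply Lemmas 5 and 6 with these values. Note that $\log n\lesssim L$.

In this section we write $\hat\chi(\lambda)=\int\chi(t)e^{-i\lambda t}dt$. Fix a Schwartz function $\chi\ge0$ with $\int\chi=1$ and $\operatorname{supp}\hat\chi\subset[-1,1]$. For an integer $\Lambda\ge2$, let
$$\Psi(t)=\chi(t)\sum_{l=1}^M\Big(1-\frac lM\Big)e^{il\Lambda t},\qquad\Phi(z)=\frac1{2\pi}\int\frac{\hat\Psi(\lambda)}{(i\lambda)^{k+1}}e^{i\lambda z}\,d\lambda.$$
Since $\hat\Psi\in C_c^\infty(0,\infty)$, the function $\Phi$ is entire, bounded on the upper half-plane, and Schwartz on horizontal lines. Moreover $\Phi^{(k+1)}=\Psi$ on $\mathbb R$.

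The function $\chi+2\operatorname{Re}\Psi$ is $\chi$ times a Fejér kernel. It is therefore nonnegative, and its integral is one. Thus
$$\|\operatorname{Re}\Psi\|_{L^1}\le1,\qquad|\Psi|\le M\chi,\qquad\hat\Psi(l\Lambda)=1-l/M\quad(1\le l\le M).\tag{12}$$
Given signs $\eta_v=\pm1$, put
$$f_\Lambda(x)=\sum_{v\in V}\eta_v\int_{I_v}\Phi\big(x_3+\alpha(x_1-v)+iy_v(x)\big)\,d\alpha.$$
This function is smooth on $\mathbb R^3$ and bounded on $Q$. From now on, implied constants are independent of $L$ and $\Lambda$.

**Proposition 1.** *For each $\Lambda$ the signs can be chosen so that $f_\Lambda$ satisfies the hypotheses on $f$ in Lemma 4, with $A\lesssim N\delta\log L$.*

*Proof.* Differentiating in $x_j$ replaces $\Phi$ by $c_j(v,\alpha)\Phi'$, where $(c_1,c_2,c_3)=(\alpha-iv,\,i,\,1)$ is bounded. Apply (11) to $F=\Phi'$, and then use
$$\Phi'(u)=\frac1{(k-1)!}\int\sigma_{k-1}(u+t)\Psi(-t)\,dt,\qquad u\in\mathbb R,$$
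together with the real part of this identity. By (8), the substitution $(\alpha,s,t)=(a_v,s,b_v)$ gives (9) with
$$g_j(\theta)=\frac1{(k-1)!}\sum_v\eta_v\,c_j(v,a_v)\,1_{I_v}(a_v)\big[\beta(s)\Psi(-b_v)+2\varrho(s)\operatorname{Re}\Psi(-b_v)\big].$$
On the support of the term indexed by $v$, we have $|a|\lesssim1+|s|$ and $|b|\lesssim1+|s|+|b_v|$. So $(1+|\theta|)^{k-1}g_j$ is integrable. By (12) and Lemma 6, the terms containing $\varrho$ contribute $\lesssim N\delta\log L$ to $A$, for any signs.

On the support of the terms containing $\beta$, the quantities $a$, $s$ and $b_v-b$ are bounded. Choose the signs independently and uniformly at random. By orthogonality, the expected modulus of the sum of these terms is
$$\lesssim M\,|\beta(s)|\,m(a,s)^{1/2}(1+|b|)^{-2}.$$
The Cauchy–Schwarz inequality gives $\int m(a,s)^{1/2}da\le(4N\delta|E_s|)^{1/2}$. Using it again in $s$, with parts (c) and (a) of Lemma 5, we bound the expected contribution to $A$ by a constant times
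$$M(N\delta/n)^{1/2}=(N\delta\,\epsilon^k)^{1/2}\lesssim N\delta.$$
Some choice of signs satisfies this bound. ∎

**Proposition 2.** *Let $L$ be sufficiently large. Suppose that for each $\Lambda\ge2$ there are signs and a measure $\nu_\Lambda$ such that (10) holds for $f_\Lambda$ and $\int(1+|s|)^k\,d|\nu_\Lambda|\le B$. Then $B\gtrsim N\delta L$.*

*Proof.* We first determine the limiting action of $\nu_\Lambda$ on functions holomorphic in $s$, and then build a test function from these.

*Step 1: the Fourier transform of $\nu_\Lambda$.* In (10), take $g=g_1(x_1,x_2)g_2(x_3/T)e^{-i\lambda x_3}$ with $g_2(0)=1$, and let $T\to\infty$. Since $g_1$ is arbitrary, continuity gives
$$\int e^{i\lambda(ax_1+sx_2+b)}\,d\nu_\Lambda=\hat\Psi(\lambda)\sum_v\eta_ve^{-\lambda y_v}\int_{I_v}e^{i\lambda\alpha(x_1-v)}\,d\alpha\tag{13}$$
for all $\lambda\in\mathbb R$ and $x_2>\frac12x_1^2$.

Fix $v$ and $1\le l\le M$, and let $(\xi,\tau)$ range over a compact subset of $\mathbb R\times(0,\infty)$. Choose $(x_1,x_2)$ so that $x_1-v=\xi/(l\Lambda)$ and $y_v=\tau/(l\Lambda)$. For large $\Lambda$ this point satisfies $x_2>\frac12x_1^2$. For $v'\ne v$, we have $\Lambda y_{v'}\ge\frac12\Lambda(x_1-v')^2\to\infty$ uniformly.

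Apply (13) with $\lambda=\pm l\Lambda$, using (8), (12) and $\hat\Psi(-l\Lambda)=0$. As $\Lambda\to\infty$, we obtain
$$\begin{aligned}\eta_v\int\gamma(a_v,s)e^{il\Lambda b_v}\,d\nu_\Lambda&\longrightarrow\Big(1-\frac lM\Big)\int_{I_v}\gamma(\alpha,i)\,d\alpha,\\ \int\overline{\gamma(a_v,s)e^{il\Lambda b_v}}\,d\nu_\Lambda&\longrightarrow0,\end{aligned}\tag{14}$$
for $\gamma(\alpha,s)=e^{i(\xi\alpha+\tau s)}$, uniformly in $(\xi,\tau)$. Hence (14) holds on the space $\mathcal A_0$ of functions
$$\gamma(\alpha,s)=\iint e^{i(\xi\alpha+\tau s)}\phi(\xi,\tau)\,d\xi\,d\tau,\qquad\phi\in C_c^\infty(\mathbb R\times(0,\infty)).$$

Let $\mathcal A$ consist of the continuous functions on $\mathbb R\times\{\operatorname{Im}s\ge0\}$ which are holomorphic in $s$, compactly supported in $\alpha$, and uniformly $o(|s|^k)$ as $s\to\infty$. We claim that (14) holds on $\mathcal A$.

All functionals in (14) are bounded, uniformly in $\Lambda$, with respect to the norm $\sup|\gamma|/|s+i|^k$. Since $\mathcal A_0$ is closed under multiplication by $s$, it suffices to approximate $\gamma/(s+i)^k$ uniformly by elements of $\mathcal A_0$. A partition of unity in $\alpha$ and the density of polynomials in the disc algebra reduce this to the functions $\gamma_1(\alpha)(1-is)^{-p}$, where $\gamma_1\in C_c^\infty(\mathbb R)$ and $p\ge1$ is an integer. These have the displayed form with $\phi\in L^1(\mathbb R\times(0,\infty))$, which proves the claim.

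*Step 2: the test function.* Choose Lipschitz functions $0\le\psi_v\le1$ which equal $1$ on $I_v$ and vanish outside $(u_v-2\delta,u_v+2\delta)$. Set
$$w(a,s)=\log\max\Big(1,\sum_v\psi_v(a+sv)\Big),\qquad K_v(\alpha)=\int w(\alpha-uv,u)\,du.$$
By Lemma 5(b), $w$ is a Lipschitz function with compact support in $\{D(s)\le2\epsilon\}$. Its definition and Lemma 5(d) give
$$\sum_v\psi_v(a_v)e^{-w(a,s)}\le1,\qquad\int_{I_v}K_v(\alpha)\,d\alpha\lesssim\epsilon\delta\log n\lesssim\frac{\delta}{L^2}.\tag{15}$$

To compensate for the overlap of the strips, we use the outer function with modulus $e^{-w}$ along each line $a+sv=\alpha$. For $\operatorname{Im}s>0$, let
$$H_v(\alpha,s)=\frac1{\pi i}\int\frac{w(\alpha-uv,u)}{u-s}\,du.$$
Since $w$ is Lipschitz, $H_v$ extends continuously to $\mathbb R\times\{\operatorname{Im}s\ge0\}$. Its real part is a Poisson integral, so it is nonnegative and equals $w(\alpha-sv,s)$ for real $s$. Estimating the integral directly gives
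$$|H_v(\alpha,i)|\le K_v(\alpha),\qquad|H_v(\alpha,s)|\le\frac{K_v(\alpha)}{D(s)}\quad\text{if }s\in\mathbb R,\ D(s)>4\epsilon.\tag{16}$$
With $\Pi(s)=(s-1)\cdots(s-k)$, define
$$\gamma_v(\alpha,s)=\frac{\psi_v(\alpha)}{1+LK_v(\alpha)}\,\Pi(s)\,(1-is)^{-\epsilon}\,e^{-H_v(\alpha,s)}.$$
Then $\gamma_v\in\mathcal A$, and it does not depend on $\Lambda$.

The trigonometric polynomial $U(t)=\sum_{l=1}^Me^{ilt}/l$ satisfies the classical bounds $|\operatorname{Im}U|\lesssim1$ and $|U|\lesssim L$. Our test function is
$$G_\Lambda(\theta)=\sum_v\eta_v\operatorname{Im}\big[\gamma_v(a_v,s)\,U(\Lambda b_v)\big].$$

*Step 3: the pointwise bound.* We show that
$$|G_\Lambda(\theta)|\lesssim(1+|s|)^k.\tag{17}$$
For real $s$ we can write
$$\gamma_v(a_v,s)=\frac{\psi_v(a_v)e^{-w(a,s)}}{1+LK_v(a_v)}\,\Pi(s)\,e^{i\phi_v},\qquad|\phi_v|\le2\epsilon+|H_v(a_v,s)|,$$
with $\phi_v$ real. Also, $|\operatorname{Im}(\gamma_vU)|\lesssim|\gamma_v|+L|\operatorname{Im}\gamma_v|$. By the first part of (15), it is enough to check that
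$$\frac{L\,|\Pi(s)|\,|\sin\phi_v|}{1+LK_v(a_v)}\lesssim(1+|s|)^k.$$
We have $|\Pi(s)|\lesssim D(s)(1+|s|)^{k-1}$. If $D(s)\le4\epsilon$, the left side is $\lesssim L\epsilon\le1$. If $D(s)>4\epsilon$, then (16) bounds it by a constant times $L\epsilon(1+|s|)^k+(1+|s|)^{k-1}$. This proves (17).

*Step 4: the pairing.* By (14),
$$\lim_{\Lambda\to\infty}2i\int G_\Lambda\,d\nu_\Lambda=\Big(\sum_{l=1}^M\frac{1-l/M}l\Big)\sum_v\int_{I_v}\gamma_v(\alpha,i)\,d\alpha.$$
The first factor is at least $L\log2-1$. Since $|e^{-z}-1|\le|z|$ for $\operatorname{Re}z\ge0$, (16) gives $\gamma_v(\alpha,i)=2^{-\epsilon}\Pi(i)\big(1+O(LK_v(\alpha))\big)$ on $I_v$. By (15),
$$\int_{I_v}\gamma_v(\alpha,i)\,d\alpha=2^{1-\epsilon}\,\Pi(i)\,\delta\,\big(1+O(1/L)\big).$$
As $|\Pi(i)|\ge1$, the limit has modulus $\gtrsim N\delta L$ for large $L$. By (17), its modulus is also $\lesssim B$. ∎

*Proof of Theorem 3.* Suppose that (4) holds. By Proposition 1 and Lemma 4, the hypothesis of Proposition 2 holds with $B\lesssim N\delta\log L$. Hence $L\lesssim\log L$ for all large $L$, a contradiction.

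So $\mathcal W_k\ne\mathcal K(\mathbb P_k)$. By Lemma 2, the set $\mathcal W_k\setminus\mathcal K(\mathbb P_k)$ contains a harmonic function, and either its real or its imaginary part is the required $h$. ∎

## 5 Characterization of $\mathcal K(\mathbb F_s)$ by Derivatives

For comparison, consider the spectral dictionary
$$\mathbb F_s=\{(1+|\xi|)^{-s}e^{2\pi i\xi\cdot x}:\ \xi\in\mathbb R^d\},\qquad s\ge0,$$
with complex coefficients. By [15], $\mathcal K(\mathbb F_s)$ consists of the restrictions to $\Omega$ of the functions $\int e^{2\pi i\xi\cdot x}d\mu(\xi)$ with $\int(1+|\xi|)^s\,d|\mu|<\infty$. The norm is the infimum of this last integral.

**Proposition 3.** *Let $\Omega\subset\mathbb R^d$ be a bounded convex domain and let $s\ge0$. Then $f\in\mathcal K(\mathbb F_{s+1})$ if and only if $\partial_1f,\dots,\partial_df\in\mathcal K(\mathbb F_s)$.*

*Proof.* Necessity follows by differentiation. For sufficiency we use the regularized Poincaré operator (see [4]). Fix $\phi\in C_c^\infty(\Omega)$ with integral one. Since $f\in C^1(\Omega)$, we have $f=\int\phi f+\sum_jT_j\partial_jf$, where
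$$T_jg(x)=\int\phi(y)(x_j-y_j)\int_0^1g(tx+(1-t)y)\,dt\,dy.$$
For $g(x)=e^{2\pi i\xi\cdot x}$, this becomes
$$T_jg(x)=\int_0^1e^{2\pi it\xi\cdot x}\big[x_j\phi_0((1-t)\xi)-\phi_j((1-t)\xi)\big]\,dt$$
with fixed Schwartz functions $\phi_0,\phi_j$.

Multiplication by $x_j$ is bounded on $\mathcal K(\mathbb F_{s+1})$, because $x_j$ agrees on $\Omega$ with a Schwartz function and the weight is submultiplicative. Thus, with a constant depending also on $s$,
$$\|T_jg\|_{\mathbb F_{s+1}}\lesssim(1+|\xi|)^{s+1}\int_0^1\frac{dt}{(1+(1-t)|\xi|)^2}=(1+|\xi|)^s.$$
Integrating against a measure which represents $\partial_jf$ finishes the proof. ∎

## 6 Conclusion

The one-dimensional description of $\mathcal K(\mathbb P_k)$ by derivatives extends to convex planar domains, and fails on all bounded $C^2$ domains in higher dimensions. On the latter, a variation norm bound for a gradient controls the variation norm of its potential in the interior, but not up to the boundary.

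The counterexample uses arbitrarily many tangent planes, so it does not apply to polytopes. We do not know whether (2) holds on the cube for $d\ge3$, or on smooth non-convex planar domains. It would also be interesting to determine the higher cohomology of the de Rham complex formed by these spaces.
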